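# Robust jackknife model averaging with exponentially many models and adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust jackknife model averaging (RJMA) combines generalized M estimators by leave-one-out cross-validation. Its asymptotic optimality is known when the number of models is $M=o(n^{1/3})$ and the sample follows the distribution on which prediction is evaluated. We prove a finite-sample oracle inequality for the same estimator that allows exponentially many models and $s_n$ adversarially altered responses. It covers convex losses with bounded derivative, under boundedness, small-ball and local curvature conditions, and it extends to altered covariates. Let $\bar k$ be the largest model dimension, and suppose that the best final prediction error is at least of order $n$. Then RJMA is asymptotically optimal if $\bar k\log n+\log M+s_n$ is $o(n)$ for Huber's function, or $o(n/\bar k^{1/2})$ for the absolute loss. Counterexamples show that the resulting conditions on $\log M$ and $s_n$ are sharp, in the case of the absolute loss for $\bar k\asymp n^{\alpha}$ with $0<\alpha<2/3$. In particular, a vanishing fraction of outliers can mislead the absolute-loss jackknife although every candidate estimator remains consistent. If the error densities are bounded, smoothing the absolute loss removes the factor $\bar k^{1/2}$.

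*Key words and phrases:* Asymptotic optimality, contamination, cross-validation, model averaging, oracle inequality.

## 1. Introduction

Model averaging deals with model uncertainty by predicting with a weighted combination of fitted models. A central frequentist question is whether weights chosen from the data perform as well as the best infeasible weights. For least squares, positive answers were given by Hansen (2007) for a Mallows criterion and by Hansen and Racine (2012) for the jackknife, and Peng (2025) developed a non-asymptotic theory of Mallows-type averaging. Lu and Su (2015) and Wang et al. (2023) treated quantile regression. Gu et al. (2025) and Yu et al. (2025) studied cross-validation under wider classes of losses. Yu et al. (2026) obtained finite-sample bounds for averaging Lasso-type estimators with twice differentiable objectives. They use a penalized in-sample criterion, and their excess risk bound requires $M\log M=O(n)$. Logarithmic dependence on $M$ is familiar in the convex aggregation of fixed predictors (Lecué, 2013), where no refitting takes place.

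Outliers call for robustness in both the fitting and the weighting step. Wang et al. (2024) proposed a robust Mallows-type criterion, and Kwon et al. (2018) used median-of-means comparisons to select among estimators trained on subsamples. The closest work is that of You et al. (2025), who introduced RJMA. Their main theorem states that its final prediction error (FPE) is asymptotically equivalent to that of the best average if

$$
M^3\bar k\log^2(\bar k^{1/2}\log n)/n^{1-\delta}\to0\quad\text{for some }0<\delta<1. \tag{1.1}
$$

Although (1.1) appears to let $\bar k$ diverge, their other assumptions force $\bar k=O(1)$; see Proposition 1. Accurate descriptions of leave-one-out fits are available for a single penalized model with a smooth loss (Rahnama Rad and Maleki, 2020; Bellec, 2026). To our knowledge, however, it has not been determined how many models or how many outliers a robust jackknife can tolerate.

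This paper answers both questions for the two losses used by You et al. (2025). Write $N_n=\bar k\log n+\log M+s_n$, and suppose for now that only responses are altered. Under the conditions of Section 3.1, and with an oracle FPE at least of order $n$, condition (1.1) can be replaced by

$$
N_n=o(n)\ \text{ for Huber's function},\qquad N_n=o(n/\bar k^{1/2})\ \text{ for the absolute loss}.
$$

Both follow from one oracle inequality, which involves the modulus of continuity of the derivative of the loss and needs no error moments. We then show that neither condition can be relaxed in $\log M$ or in $s_n$. For the absolute loss and $\bar k\asymp n^\alpha$, $0<\alpha<2/3$, RJMA can fail with clean normal errors when $\log M$ is any small multiple of $n/\bar k^{1/2}$. It can also fail with two models and that many outliers.

These counterexamples are related to the known instability of leave-one-out validation for a tied majority vote (Kearns and Ron, 1999; Nachum et al., 2026). Here the errors have a positive density, and it is the growing dimension that turns a vanishing gap among the residuals into a prediction error of constant size.

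Section 2 describes the setting. Section 3 gives the oracle inequality, the counterexamples and a remedy by smoothing. Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows it.

## 2. Model framework and the RJMA estimator

Let

$$
y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge3,
$$

where the $\mu_i$ are arbitrary and the errors are independent, with possibly different distributions. The covariates $x_i$ are fixed; if they are random, we condition on them. Model $m\in\{1,\dots,M\}$ uses a subvector $x_{i(m)}$ of dimension $k_m$. Put $\bar k=\max_mk_m$, and let $\breve x_i$ collect the covariates used by at least one model.

We observe a sample $(x_i^\circ,y_i^\circ)$ that differs from $(x_i,y_i)$ for at most $s_n$ indices. For at most $s_n'$ of these, the covariates differ. The indices and the new values may depend on the whole clean sample, as in the replacement model of Donoho and Huber (1983). The case $s_n=s_n'=0$ is that of You et al. (2025).

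Given a loss $\rho$ and a weight function $h$, let $\widehat\Theta_{(m)}$ minimize

$$
F_m(\Theta)=\sum_{i=1}^nh(x^\circ_{i(m)})\,\rho\big(y_i^\circ-x_{i(m)}^{\circ T}\Theta\big) \tag{2.1}
$$

over $\mathbb R^{k_m}$, and let $\widehat\Theta^{[-i]}_{(m)}$ minimize the same sum without its $i$th term. The RJMA weight $\widehat w$ minimizes

$$
\mathrm{RCV}_n(w)=\sum_{i=1}^nh(\breve x_i^\circ)\,\rho\Big(y_i^\circ-\sum_{m=1}^Mw_mx_{i(m)}^{\circ T}\widehat\Theta_{(m)}^{[-i]}\Big) \tag{2.2}
$$

over $\mathcal W=\{w\in[0,1]^M:\sum_mw_m=1\}$. We suppose that the minimizers exist, as they do when $\rho(t)\to\infty$ for $|t|\to\infty$. Ties may be broken in any way.

Performance is measured on clean data. Let $\widehat\mu_i(w)=\sum_mw_mx_{i(m)}^T\widehat\Theta_{(m)}$. For a nonrandom $v\in\mathbb R^n$, let

$$
L_n(v)=\sum_{i=1}^nh(\breve x_i)\,\mathrm E\{\rho(y_i-v_i)-\rho(\varepsilon_i)\}.
$$

The excess FPE (compare Gu et al., 2025) and the FPE are

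$$
\mathrm{EFPE}_n(w)=L_n\{\widehat\mu(w)\},\qquad \mathrm{FPE}_n(w)=\mathrm{EFPE}_n(w)+\sum_{i=1}^nh(\breve x_i)\,\mathrm E\rho(\varepsilon_i).
$$

**Remark 1.** The second quantity is the FPE of You et al. (2025). For the absolute and Huber losses it is infinite under Cauchy errors. The first is finite for every Lipschitz loss.

## 3. Asymptotic theory

### 3.1 Oracle inequality and asymptotic optimality

Let $\psi$ be the right derivative of $\rho$, let $\|\cdot\|$ be the Euclidean norm, and put

$$
Q_m(\Theta)=\sum_{i=1}^nh(x_{i(m)})\,\mathrm E\{\rho(y_i-x_{i(m)}^T\Theta)-\rho(y_i)\}.
$$

Recall that $N_n=\bar k\log n+\log M+s_n$. The constants $c_0,\gamma,r\in(0,1]$ and $C_0\ge1$ below do not depend on $n$ or $m$.

**Assumption 1.** The loss $\rho$ is convex, $|\psi|\le1$ and $0\le h\le1$.

**Assumption 2.** For every $m$:

(a) $\lambda_{\max}(\sum_ix_{i(m)}x_{i(m)}^T)\le C_0n$;

(b) every clean or observed covariate vector $x$ satisfies $\max\{h(x_{(m)}),h(\breve x)\}\,\|x_{(m)}\|\le C_0\bar k^{1/2}$;

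(c) there is a vector $\Theta^*_{(m)}$ with $\|\Theta^*_{(m)}\|\le C_0$ at which $Q_m$ has a subgradient of norm at most $C_0(nN_n)^{1/2}$.

**Assumption 3.** For every $m$ there is a nonrandom set $I_m\subset\{i:h(x_{i(m)})\ge c_0\}$ such that:

(a) for every unit vector $e$, at least $c_0n$ indices $i\in I_m$ have $|x_{i(m)}^Te|\ge c_0$;

(b) with $\varepsilon^*_{i(m)}=y_i-x_{i(m)}^T\Theta^*_{(m)}$, for all $i\in I_m$ and $-r\le u<u'\le r$,

$$
\mathrm E\{\psi(\varepsilon^*_{i(m)}+u')-\psi(\varepsilon^*_{i(m)}+u)\}\ge\gamma(u'-u).
$$

The bounds in Assumption 1 are normalizations of a bounded $\psi$ and a bounded $h$. Assumption 2(b) is the usual bounded-influence condition, on a scale that permits growing dimension. Assumption 2(c) holds for any minimizer of $Q_m$ with norm at most $C_0$, and it also accommodates pseudo-true parameters defined by averaging over a random design. Assumption 3(a) is a small-ball condition (Koltchinskii and Mendelson, 2015). It excludes directions supported on a vanishing fraction of the sample, which a vanishing fraction of outliers could control. Lemma S4 gives designs that satisfy it with $\bar k\asymp n^\alpha$ for every $0<\alpha<1$. Assumption 3(b) asks for curvature only near each individual model and only on $I_m$. All models may be misspecified.

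The smoothness of the loss enters through

$$
\kappa_n=\max\Big[1,\ \bar k^{1/2}\sup_t\{\psi(t+\bar k^{-1/2})-\psi(t)\}\Big].
$$

Always $\kappa_n\le2\bar k^{1/2}$, with equality for the absolute loss. If $\psi$ is Lipschitz, as for Huber's function, then $\kappa_n=O(1)$. Define

$$
\Delta_n=\Big(\frac{N_n}{n}\Big)^{1/2}+\frac{\kappa_nN_n}{n}+\frac{\bar k^{1/2}s_n'}{n}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are positive constants $c_*$ and $C_*$, depending only on $(c_0,C_0,\gamma,r)$, with the following property. If $\Delta_n\le c_*$, then with probability at least $1-3/n$,*

$$
\mathrm{EFPE}_n(\widehat w)\le\inf_{w\in\mathcal W}\mathrm{EFPE}_n(w)+C_*n\Delta_n, \tag{3.1}
$$

*simultaneously for all admissible contaminations and all choices of minimizers.*

*Proof.* Given in Section S2. □

Dividing (3.1) by the oracle value gives asymptotic optimality.

**Corollary 1.** *Let Assumptions 1–3 hold, and let*

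$$
\kappa_n(\bar k\log n+\log M+s_n)+\bar k^{1/2}s_n'=o(n). \tag{3.2}
$$

*(i) If the FPE is finite and $\mathrm P\{\inf_w\mathrm{FPE}_n(w)\ge cn\}\to1$ for some $c>0$, then*

$$
\mathcal R_n:=\frac{\mathrm{FPE}_n(\widehat w)}{\inf_{w\in\mathcal W}\mathrm{FPE}_n(w)}\to1\quad\text{in probability}.
$$

*(ii) If $\inf_w\mathrm{EFPE}_n(w)/(n\Delta_n)\to\infty$ in probability, then $\mathrm{EFPE}_n(\widehat w)/\inf_w\mathrm{EFPE}_n(w)\to1$ in probability.*

The lower bound in (i) holds if $\mathrm E\psi(\varepsilon_i)=0$ for all $i$ and $\sum_ih(\breve x_i)\mathrm E\rho(\varepsilon_i)\ge cn$. Part (ii) removes the irreducible noise from the ratio and applies to errors without a mean.

We now compare these conditions with those of You et al. (2025). They take $\rho$ convex, $\psi$ and the weights $h$ bounded, and $\Theta^*_{(m)}$ an interior minimizer of the unconditional risk. Their Assumption 3 implies that $u\mapsto\mathrm E\psi(\varepsilon^*_{i(m)}+u)$ has derivative at least $c$ on a fixed neighborhood of zero, for all $i$ and $m$. Their Assumptions 4–6 include

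$$
\lambda_{\min}\Big\{\frac1n\sum_ih(x_{i(m)})x_{i(m)}x_{i(m)}^T\Big\}\ge c,\quad \sup_x\|h(x)x\|\le C,\quad \|x_{i(m)}\|+\|\Theta^*_{(m)}\|\le C\bar k^{1/2}. \tag{3.3}
$$

**Proposition 1.** *For an independent, uncontaminated sample, the conditions just listed imply $\bar k=O(1)$. After rescaling $\rho$ and $h$, they also imply that Assumptions 1–3 hold with probability tending to one over the design.*

*Proof.* Given in Section S3. □

In their setting, therefore, the growth conditions on $M$ can be replaced by $\log M=o(n)$, provided that the oracle FPE is at least of order $n$. Under (1.1) itself, Theorem 1 only needs the oracle FPE to dominate $(n\log n)^{1/2}$. They do not list such a lower bound, but some nondegeneracy is needed for a ratio statement. Their assumptions allow Huber's function with zero errors and a correct model, in which case $\mathcal R_n=0/0$.

### 3.2 Sharpness of the conditions on $M$ and $s_n$

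The next result shows that the factor $\bar k^{1/2}$ for the absolute loss is a property of RJMA itself.

**Theorem 2.** *Let $\rho(t)=|t|$, $h\equiv1$, $0<\alpha<2/3$ and $\lambda>0$. Consider either of the regimes*

*(i) $s_n=0$ and $\log M\le\lambda n/\bar k^{1/2}$;*

*(ii) $M=2$, $s_n'=0$ and $s_n\le\lambda n/\bar k^{1/2}$.*

*In each regime there is a sequence of problems with independent, identically distributed centered normal errors and $\bar k\asymp n^\alpha$ that satisfies Assumptions 1–3 and has the following properties. For any choice of minimizers, $\max_m\|\widehat\Theta_{(m)}-\Theta^*_{(m)}\|=o_p(1)$, and yet $\mathrm P(\mathcal R_n\ge1+c)\to1$ for some $c>0$.*

*Proof.* Given in Section S4. □

The range $0<\alpha<2/3$ contains every polynomial growth rate of $\bar k$ permitted by (3.2) for this loss. The corresponding statement for Huber's function is much simpler.

**Proposition 2.** *Let $\rho$ be Huber's function with bending constant one, $h\equiv1$ and $0<\lambda<1/2$. There is a sequence of problems satisfying Assumptions 1–3, with $\bar k=1$, oracle FPE of order $n$, $s_n=0$ and $\log M\le\lambda n$, for which $\mathcal R_n\to1+\lambda$. The same holds with $M=2$, $s_n'=0$ and $s_n\le\lambda n$.*

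*Proof.* Given in Section S5. □

### 3.3 Smoothing the absolute loss

The constants in Theorem 1 do not otherwise depend on $\rho$, so the loss may change with $n$. We use convolution smoothing, as in Fernandes et al. (2021). Let $U$ be uniform on $[-1,1]$ and $\rho_b(t)=\mathrm E|t+bU|$. Denote by $\widehat\mu^{\,b}$ the RJMA estimator computed with $\rho_b$ in both (2.1) and (2.2).

**Theorem 3.** *Let Assumptions 1–3 hold for $\rho(t)=|t|$, and let the errors have densities bounded by $C_0$. There are $c,C>0$, depending only on $(c_0,C_0,\gamma,r)$, such that if $b\ge(N_n/n)^{1/2}$ and $b+\bar k^{1/2}s_n'/n\le c$, then with probability at least $1-4/n$,*

$$
L_n(\widehat\mu^{\,b})\le\inf_{w\in\mathcal W}\mathrm{EFPE}_n(w)+C(nb+\bar k^{1/2}s_n').
$$

*Here $L_n$ refers to the absolute loss, and $\mathrm{EFPE}_n$ to the absolute loss and the unsmoothed candidates.*

*Proof.* Given in Section S6. □

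With $b=(N_n/n)^{1/2}$, the smoothed procedure thus matches the original absolute-loss oracle under the growth condition for Huber's function.

## 4. Concluding remarks

Under Assumptions 1–3 and an oracle FPE at least of order $n$, RJMA tolerates exponentially many models as well as adversarial outliers. The threshold for $\log M$ and for the number of altered responses is of order $n$ with Huber's function. It is of order $n/\bar k^{1/2}$ with the absolute loss when $\bar k\asymp n^\alpha$, $0<\alpha<2/3$. The difference arises entirely in the leave-one-out step.

The counterexamples are worst-case constructions, and particular designs may behave better. We have not shown that the term $\bar k^{1/2}s_n'$ or the restrictions on $\bar k$ are sharp. In particular, Corollary 1 needs $\bar k^{3/2}\log n=o(n)$ for the unsmoothed absolute loss, and we do not know the thresholds beyond that range.

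## Supplementary Material

We write $N=N_n$ and $\kappa=\kappa_n$. A generic constant $C$ depends only on $(c_0,C_0,\gamma,r)$. We use three standard facts.

- For $\zeta\le1$, a sphere or ball of radius at most one in $\mathbb R^k$ contains a $\zeta$-net with at most $(3/\zeta)^k$ points.
- The unit sphere has a $1/2$-net $\mathcal N$ with at most $5^k$ points, and the unit ball lies in the convex hull of $2\mathcal N$.
- (Chernoff's bound.) If independent variables in $[0,a]$ have a sum with mean at least $\Lambda$, then the sum is below $\Lambda/2$ with probability at most $\exp\{-\Lambda/(8a)\}$.

### S1. Three lemmas

The first two lemmas follow the standard analysis of convex Lipschitz losses; see, for example, Chinot et al. (2020). The third is the main step.

**Lemma S1.** *Let $a_1,\dots,a_n$ be independent and let $h_i\in[0,1]$. Let $V$ lie in the convex hull of $T$ vectors of $\mathbb R^n$, each of norm at most $B$. Put $G(v)=\sum_ih_i\{\rho(a_i-v_i)-\rho(a_i)\}$. Under Assumption 1, with probability at least $1-e^{-t}$,*

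$$
Z:=\sup_{v\in V}|G(v)-\mathrm EG(v)|\le B[32\{\log(2T)+t\}]^{1/2}.
$$

*Proof.* Each summand is a 1-Lipschitz function of $v_i$ that vanishes at zero. Let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give $\mathrm E\Phi(Z)\le\mathrm E\Phi(4\sup_V|\sum_i\epsilon_iv_i|)$ for convex increasing $\Phi$. The last supremum is at most the maximum over the $T$ vectors. Hence $\mathrm Ee^{\beta Z}\le2T\exp(8\beta^2B^2)$ for $\beta>0$. Apply Markov's inequality and optimize in $\beta$. □

Let $O$ be the set of altered indices. By Assumption 2(a), (b) and the Cauchy–Schwarz inequality, for every $u$,

$$
\sum_{i\in O}\big\{h_i|x_{i(m)}^Tu|+h_i^\circ|x_{i(m)}^{\circ T}u|\big\}\le A_n\|u\|,\qquad A_n=2(C_0ns_n)^{1/2}+C_0\bar k^{1/2}s_n'. \tag{S.1}
$$

Here $h_i$ and $h_i^\circ$ are the clean and observed weights of either (2.1) or (2.2).

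**Lemma S2.** *Under Assumptions 1–3 there is $C_2=C_2(c_0,C_0,\gamma)$ with the following property. If*

$$
\eta:=C_2\{(N/n)^{1/2}+\bar k^{1/2}s_n'/n\}\le r,
$$

*then with probability at least $1-1/n$, for all contaminations and all $m$, every minimizer of $F_m$ lies within distance $\eta$ of $\Theta^*_{(m)}$.*

*Proof.* Fix $m$, drop it from the notation and write $h_i=h(x_i)$. Let

$$
G(u)=\sum_ih_i\{\rho(\varepsilon_i^*-x_i^Tu)-\rho(\varepsilon_i^*)\},\qquad f_i(v)=\mathrm E\{\rho(\varepsilon_i^*-v)-\rho(\varepsilon_i^*)\}.
$$

The subgradient in Assumption 2(c) has the form $\sum_ih_ig_ix_i$ with $g_i\in\partial f_i(0)$. Convexity gives $f_i(v)-g_iv\ge0$ for all $i$. Assumption 3(b) gives $f_i(v)-g_iv\ge\gamma\min(|v|,r)^2/2$ for $i\in I$. By Assumption 3(a), for $\|u\|=\eta$,

$$
\mathrm EG(u)\ge\gamma c_0^4n\eta^2/2-C_0(nN)^{1/2}\eta .
$$

Apply Lemma S1 with $T\le5^{\bar k}$, $B=2\eta(C_0n)^{1/2}$ and $t=\log(nM)$. With probability at least $1-1/(nM)$, it gives $|G(u)-\mathrm EG(u)|\le C(nN)^{1/2}\eta$ on this sphere. Together with (S.1),

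$$
F(\Theta^*+u)-F(\Theta^*)\ge\eta\{\gamma c_0^4n\eta/2-C(nN)^{1/2}-A_n\},\qquad\|u\|=\eta .
$$

The right side is positive when $C_2$ is large. By convexity, all minimizers lie inside the sphere. A union bound over $m$ completes the proof. □

**Lemma S3.** *Let Assumptions 1–3 hold and put $r_0=r\{c_0/(8C_0)\}^{1/2}$. There is $C_1\ge1$, depending only on $(c_0,C_0)$, with the following property. If*

$$
\delta:=C_1\kappa N/(\gamma n)\le r,
$$

*then with probability at least $1-1/n$,*

$$
\|\widehat\Theta^{[-i]}_{(m)}-\widehat\Theta_{(m)}\|\le\delta\bar k^{-1/2}
$$

*for all contaminations, all $i$ and $m$, all leave-one-out minimizers, and all full-sample minimizers with $\|\widehat\Theta_{(m)}-\Theta^*_{(m)}\|\le r_0$.*

*Proof.* Drop the index $m$ and put

$$
\tau=\delta\bar k^{-1/2},\qquad\omega=\kappa\bar k^{-1/2},\qquad\Lambda=\gamma c_0^2n\tau/8=c_0^2C_1\omega N/8 .
$$

*Step 1: increments of $\psi$ on a net.* Let $\zeta=c_0^2\tau/(8C_0\bar k^{1/2})$. Take $\zeta$-nets of the ball $\|\Theta-\Theta^*\|\le r_0$ and of the unit sphere. Since $\delta\ge\bar k/n$, there are at most $(24C_0n/c_0^2)^{2\bar k}$ pairs $(\Theta_0,e_0)$ of net points. For each pair, let

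$$
A=\{j\in I:|x_j^Te_0|\ge c_0,\ |x_j^T(\Theta_0-\Theta^*)|\le r/2\}.
$$

By Assumption 2(a), the second restriction removes at most $4C_0nr_0^2/r^2=c_0n/2$ indices. Thus $|A|\ge c_0n/2$. For $j\in A$, let $g_j=\operatorname{sign}(x_j^Te_0)$ and

$$
W_j=\big|\psi(y_j-x_j^T\Theta_0-g_jc_0\tau/4)-\psi(y_j-x_j^T\Theta_0-g_jc_0\tau/2)\big| .
$$

These variables are independent. They lie in $[0,\omega]$ because $\tau\le\bar k^{-1/2}$. Since $\tau\le r$, Assumption 3(b) gives $\mathrm EW_j\ge\gamma c_0\tau/4$, so their sum has mean at least $\Lambda$.

By Chernoff's bound, $\sum_AW_j\ge\Lambda/2$ for all pairs and all models, except on an event of probability at most

$$
M(24C_0n/c_0^2)^{2\bar k}\exp(-c_0^2C_1N/64).
$$

For large $C_1=C_1(c_0,C_0)$, this is at most $1/n$, and also $s_n\omega\le\Lambda/4$. Outside the exceptional event we therefore have, for every possible $O$,

$$
\sum_{j\in A\setminus O}W_j\ge\Lambda/4. \tag{S.2}
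$$

*Step 2: deleting one observation.* Suppose that $\widehat\Theta^{[-i]}=\widehat\Theta+z_0e$ with $\|e\|=1$ and $z_0\ge\tau$. Let $\varphi(z)=F(\widehat\Theta+ze)$, with $j$th term $\varphi_j$. The convex function $\varphi$ is minimized at $0$, and $\varphi-\varphi_i$ is minimized at $z_0$. By Assumption 2(b), $\varphi_i$ is $C_0\bar k^{1/2}$-Lipschitz. Hence the one-sided derivatives satisfy

$$
\varphi'(\tau-)-\varphi'(0+)\le C_0\bar k^{1/2}. \tag{S.3}
$$

Choose net points $(\Theta_0,e_0)$ nearest to $(\widehat\Theta,e)$. For $j\in A$ we have $\|x_j\|\le C_0\bar k^{1/2}/c_0$, so

$$
|x_j^T(\widehat\Theta-\Theta_0)|\le c_0\tau/8,\qquad g_jx_j^Te\ge3c_0/4 .
$$

Both arguments of $\psi$ in $W_j$ therefore lie strictly between $y_j-x_j^T\widehat\Theta$ and $y_j-x_j^T(\widehat\Theta+\tau e)$. For $j\in A\setminus O$, monotonicity of $\psi$ gives

$$
\varphi_j'(\tau-)-\varphi_j'(0+)\ge h(x_j)\,|x_j^Te|\,W_j\ge3c_0^2W_j/4 .
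$$

The other terms have nonnegative increments. By (S.2), the left side of (S.3) is at least $3c_0^2\Lambda/16$. Since $\omega N\ge\bar k^{1/2}$, this is at least $3c_0^4C_1\bar k^{1/2}/128$, which contradicts (S.3) for large $C_1$. □

### S2. Proof of Theorem 1

Choose $c_*$ so small that $\eta\le r_0$ and $\delta\le r$, and work on the events of Lemmas S2 and S3. For $\Theta=(\Theta_{(1)},\dots,\Theta_{(M)})$, let

$$
K(w,\Theta)=\sum_ih(\breve x_i)\Big\{\rho\Big(y_i-\sum_mw_mx_{i(m)}^T\Theta_{(m)}\Big)-\rho(y_i)\Big\}.
$$

Let $K^\circ$ be the same expression for the observed sample. Since $\rho$ is 1-Lipschitz, the following bounds hold for all $w\in\mathcal W$:

$$
\begin{aligned}
\Big|\mathrm{RCV}_n(w)-\sum_ih(\breve x_i^\circ)\rho(y_i^\circ)-K^\circ(w,\widehat\Theta)\Big|&\le C_0n\delta,\\
|K^\circ(w,\widehat\Theta)-K(w,\widehat\Theta)|&\le(C_0+1)A_n,\\
|K(w,\widehat\Theta)-K(w,\Theta^*)|&\le C_0^{1/2}n\eta .
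\end{aligned}
$$

The first uses Lemma S3 and Assumption 2(b). The second uses (S.1) and $\|\widehat\Theta_{(m)}\|\le C_0+1$. The third uses Lemma S2 and Assumption 2(a). With $\mu_i^*(w)=\sum_mw_mx_{i(m)}^T\Theta^*_{(m)}$, the argument for the third bound also gives

$$
|\mathrm{EFPE}_n(w)-L_n\{\mu^*(w)\}|\le C_0^{1/2}n\eta . \tag{S.4}
$$

The vectors $\mu^*(w)$ form the convex hull of $M$ vectors of norm at most $C_0^{3/2}n^{1/2}$. By Lemma S1, with probability at least $1-1/n$,

$$
\sup_w|K(w,\Theta^*)-\mathrm EK(w,\Theta^*)|\le C(nN)^{1/2}.
$$

Finally, $\mathrm EK(w,\Theta^*)=L_n\{\mu^*(w)\}-L_n(0)$. Thus $\mathrm{RCV}_n(w)-\mathrm{EFPE}_n(w)$ is uniformly within $Cn\Delta_n$ of a quantity that does not depend on $w$. Since $\widehat w$ minimizes $\mathrm{RCV}_n$, (3.1) follows. □

### S3. Proof of Proposition 1

Take the trace in (3.3) for a model of dimension $\bar k$. This gives

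$$
c\bar k\le\frac1n\sum_i\|h(x_{i(m)})x_{i(m)}\|\,\|x_{i(m)}\|\le C^2\bar k^{1/2},
$$

so $\bar k=O(1)$. Hence all $\|x_{i(m)}\|$ and $\|\Theta^*_{(m)}\|$ are at most some constant $B\ge1$. After rescaling, Assumptions 1, 2(a) and 2(b) hold.

Let $I_m=\{i:h(x_{i(m)})\ge c_0\}$. For a unit vector $e$, let $\nu$ count the $i\in I_m$ with $|x_{i(m)}^Te|\ge c_0$. The eigenvalue bound gives $cn\le B^2\nu+c_0B^2n$, so $\nu\ge c_0n$ for small $c_0$. Assumption 3(b) follows from the mean value theorem.

The gradient of $Q_m$ at $\Theta^*_{(m)}$ is $-\sum_ih(x_{i(m)})x_{i(m)}\mathrm E\{\psi(\varepsilon^*_{i(m)})\mid x_i\}$. This is a sum of independent bounded vectors of bounded dimension. Its mean is zero because $\Theta^*_{(m)}$ is an interior minimizer of the unconditional risk. Hoeffding's inequality and a union bound show that its norm is at most $C\{n\log(nM)\}^{1/2}$ for all $m$, with probability $1-O(1/n)$. This is Assumption 2(c). □

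### S4. Proof of Theorem 2

Let $k=2^{\lfloor\alpha\log_2n\rfloor}$, and take $n$ large. "With high probability" means with probability tending to one.

We first construct nearly orthogonal covariate vectors. They come from dual BCH codes, a standard source of limited independence (Alon et al., 1986).

**Lemma S4.** *Let $0<\alpha<1$ and $n/3\le n_0\le n$. There are $D=D(\alpha)\ge1$ and vectors $z_1,\dots,z_{n_0}\in\{-1,1\}^k$, each with first coordinate $1$, such that*

*(a) $|z_i^Tz_j|\le Dk^{1/2}$ for $i\ne j$;*

*(b) $\lambda_{\max}(\sum_iz_iz_i^T)\le2n$;*

*(c) for every unit vector $e$, at least $n_0/24$ indices have $|z_i^Te|\ge1/2$.*

*Proof.* Let $\ell=\lceil3/\alpha\rceil$, and let $\chi$ be a nontrivial additive character of the field $\mathbb F_k$. For $a\in\mathbb F_k^\ell$, put

$$
z(a)=\big(\chi(a_1t+a_2t^3+\dots+a_\ell t^{2\ell-1})\big)_{t\in\mathbb F_k},
$$

with $t=0$ listed first. Weil's bound states that $|\sum_t\chi\{f(t)\}|\le(\deg f-1)k^{1/2}$ for a polynomial $f$ of odd degree (Lidl and Niederreiter, 1997, Theorem 5.38). So distinct indices $a$ give (a) with $D=2\ell$. Draw $n_0$ indices independently and uniformly. They are distinct with high probability, because $n^2/k^\ell\to0$.

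No set of one to four distinct nonzero field elements has both $\sum t=0$ and $\sum t^3=0$. For one or two elements the first sum is nonzero. For three or four elements with zero sum, the second sum equals $t_1t_2t_3$ or $(t_1+t_2)(t_1+t_3)(t_2+t_3)$, respectively. Thus the coordinates with $t\ne0$ are four-wise independent random signs. It follows that $\mathrm Ezz^T$ is the identity and $\mathrm E(z^Te)^4\le3$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\mathrm P\{\lambda_{\max}(\sum_iz_iz_i^T)\ge2n_0\}\le k\{\exp(1)/4\}^{n_0/k}\to0$, which yields (b). The Paley–Zygmund inequality gives $\mathrm P(|z^Te|\ge2^{-1/2})\ge1/12$. Apply Chernoff's bound on a $(5k^{1/2})^{-1}$-net of the sphere. Then (c) fails with probability at most $(15k^{1/2})^k\exp(-n_0/96)\to0$. □

**Lemma S5.** *Let $\rho(t)=|t|$ and $h\equiv1$. Suppose that a sample $(x_j,y_j)$, a vector $\bar\Theta$, signs $g_j$ and a number $\tau>0$ satisfy*

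$$
\sum_jg_jx_j=0,\qquad g_j(y_j-x_j^T\bar\Theta)\ge\tau\ \text{ whenever }x_j\ne0 .
$$

*Then $\bar\Theta$ is a full-sample minimizer, and $d_i=x_i^T(\widehat\Theta^{[-i]}-\bar\Theta)$ satisfies $g_id_i\le0$. If also $\|x_i\|^2=k$ and $\max_{j\ne i}|x_i^Tx_j|\le Dk^{1/2}$, then $g_id_i\le-\tau k^{1/2}/D$.*

*Proof.* Zero is a subgradient of the full objective at $\bar\Theta$. Let $H(u)$ be the change in the objective without observation $i$ when $\bar\Theta$ is replaced by $\bar\Theta+u$. By convexity,

$$
H(u)\ge-\sum_{j\ne i}g_jx_j^Tu=g_ix_i^Tu,
$$

with equality if $|x_j^Tu|\le\tau$ for all $j\ne i$. Therefore $g_id_i\le\min H\le0$. For the last claim, evaluate $H$ at $u=-g_i\tau x_i/(Dk^{1/2})$, where equality holds. □

Now let $\alpha<2/3$, so that $k\log n=o(n/k^{1/2})$. It suffices to treat small $\lambda$. Both examples have $\bar k=k$, $c_0=1/200$ and $C_0=6$, so $C_1$ is an absolute constant. Both also have $\kappa N/n\to2\lambda$ and $\eta\to0$. Once the assumptions are checked, the consistency claim follows from Lemma S2.

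#### Part (i)

*The problem.* Let $n_0=\lfloor n/2\rfloor$. Put $\mu_i=1$ for $i\le n_0$ and $\mu_i=3$ otherwise, and let $\varepsilon_i\sim N(0,\sigma^2)$. Let $f_0$ be the $N(1,\sigma^2)$ density at zero, and let $\pi_0=\mathrm P(|\varepsilon_i|\ge1)$. Fix $\sigma$ so small that

$$
f_0\le1,\qquad\pi_0(1+12C_1D)\le c_0/2. \tag{S.5}
$$

Next fix $r\le1$ such that this density lies in $[f_0/2,2f_0]$ on $[-r,r]$. Finally, take $\lambda$ so small that $\delta_2:=3C_1\lambda/f_0\le r$.

Let $M=\lfloor\exp(\lambda n/k^{1/2})\rfloor$. Model 1 contains only an intercept, and $\Theta^*_{(1)}=2$. For $m\ge2$, put $\Theta^*_{(m)}=0$, $x_{i(m)}=\xi_{im}z_i$ for $i\le n_0$, and $x_{i(m)}=0$ otherwise. For now, let $\xi_{im}=\xi'_{im}-\xi''_{im}$, where all $\xi'_{im}$ and $\xi''_{im}$ are Bernoulli$(1/2)$ variables, independent of each other and of the errors.

*The assumptions.* Take $I_m=\{1,\dots,n_0\}$. Assumptions 1, 2(a) and 2(b) are immediate, and Assumption 3(b) holds with $\gamma=f_0$. For model 1, Assumption 3(a) is clear, and by symmetry the gradient in Assumption 2(c) has absolute value at most one.

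For $m\ge2$, combine Lemma S4(c) with Chernoff's bound on a $(4k^{1/2})^{-1}$-net. For all $m$ and all unit $e$, at least $n_0/96$ indices have $|x_{i(m)}^Te|\ge1/4$, except with probability at most $M(12k^{1/2})^k\exp(-n_0/384)\to0$. The gradient at zero has norm at most $\|\sum_i\xi_{im}z_i\|$. By Hoeffding's inequality on a $1/2$-net, this exceeds $6(nN)^{1/2}$ for some $m$ with probability at most $M5^k\exp(-9N/4)\to0$.

*Existence of an unstable model.* Put $\tau=\lambda/(4f_0k^{1/2})$, $g_i=\operatorname{sign}(y_i)$ and $S=\{i\le n_0:|y_i|<\tau\}$. The binomial variable $|S|$ has mean at most $\lambda n/(2k^{1/2})$, so $|S|\le3\lambda n/(4k^{1/2})$ with high probability.

Call model $m\ge2$ *flat* if $\xi_{im}=0$ on $S$ and $\sum_ig_i\xi_{im}z_i=0$. Given $y$, the sums of $g_i\xi'_{im}z_i$ and of $g_i\xi''_{im}z_i$ over $i\le n_0$, $i\notin S$, are independent and identically distributed on at most $(n+1)^k$ points. By the Cauchy–Schwarz inequality they agree with probability at least $(n+1)^{-k}$. Hence, given $y$, the models are flat independently, each with probability at least $2^{-|S|}(n+1)^{-k}$. On the event just described, $M$ times this bound tends to infinity. So a flat model exists with high probability.

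By Fubini's theorem and Markov's inequality, we can now fix the $\xi_{im}$ so that Assumptions 1–3 hold and a flat model exists with high probability over $y$.

*The criterion favors a flat model.* Let $d_i$ be the leave-one-out predictions of a flat model, and put $\delta_1=\lambda/(4Df_0)$. Apply Lemma S5 with $\bar\Theta=0$, and Lemma S3 with the minimizer $0$. With high probability, on each nonzero row,

$$
\delta_1\le-g_id_i\le\delta_2\le1 .
$$

There are at least $c_0n$ such rows, and $d_i=0$ on the others. With high probability, at most $\pi_0n$ indices $i\le n_0$ have $y_i\notin(0,2)$. Since $\delta_2/\delta_1=12C_1D$, (S.5) gives

$$
-\sum_id_i\operatorname{sign}(y_i-2)\le-(c_0-\pi_0)n\delta_1+\pi_0n\delta_2\le-c_0n\delta_1/2 .
$$

By Lemmas S2 and S3, the leave-one-out predictions of model 1 converge to $2$ uniformly. Give a fixed weight $v$ to the flat model and $1-v$ to model 1. The criterion is then $\sum_i|y_i-2+v(2-d_i)|+o_p(n)$. We use the inequality

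$$
|p+q|\le|p|+q\operatorname{sign}(p)+2|q|\,\mathrm I\{|p|\le|q|\}. \tag{S.6}
$$

We have $\sum_i\operatorname{sign}(y_i-2)=o_p(n)$. Also, with high probability at most $3vn/\sigma$ indices have $|y_i-2|\le3v$. Therefore

$$
\mathrm{RCV}_n(\widehat w)\le\sum_i|y_i-2|-c_3n+o_p(n),\qquad c_3=vc_0\delta_1/2-18v^2/\sigma .
$$

Fix $v$ so that $c_3>0$.

*Loss of optimality.* With high probability, for every $m\ge2$ the leave-one-out predictions have mean absolute value at most $C_0^{1/2}\eta+\delta_2\le2$. Hence, uniformly in $w$,

$$
\mathrm{RCV}_n(w)\ge\sum_i|y_i-2|-4n(1-w_1)-o_p(n).
$$

It follows that $\widehat w_1\le1-c_3/5$ with high probability. By (S.4), $n^{-1}\mathrm{FPE}_n(w)=\Psi(2w_1)+o_p(1)$ uniformly, where

$$
\Psi(t)=\{\mathrm E|1+\varepsilon_1-t|+\mathrm E|3+\varepsilon_1-t|\}/2 .
$$

This function is strictly convex, with its minimum at $2$. Thus $\mathcal R_n\ge\Psi(2-2c_3/5)/\Psi(2)-o_p(1)$, which proves (i).

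#### Part (ii)

*The problem.* Let $\iota_1,\dots,\iota_k$ be the coordinate vectors. Choose the integer $J$ with $2^J\le k^{1/2}<2^{J+1}$, and put $J'=\lceil\log k\rceil$. The rows $x_i$ of model 1 are $z_1,\dots,z_{n_0}$, followed by $n_1=O(k\log k)$ auxiliary rows. For each $a\le k$, the auxiliary rows include $2^j\iota_a$ for $0\le j\le J$, and $2J'$ further copies of $2^J\iota_a$. We add one zero row if necessary, so that $n_0=n-n_1$ is odd.

By binary expansion, signed sums of the auxiliary rows produce every vector whose coordinates are odd integers of absolute value at most $J'k^{1/2}$.

Let $\mu_i=x_i^T\iota_1$, which equals $1$ for $i\le n_0$, and let $\varepsilon_i\sim N(0,1)$. Model 2 has the single covariate $(-1)^i$. Take $\Theta^*_{(1)}=\iota_1$ and $\Theta^*_{(2)}=0$; the gradients there are $0$ and $O(n_1)$. Assumptions 1–3 hold with $I_m=\{1,\dots,n_0\}$, $r=1$, and $\gamma$ equal to the standard normal density at $2$. Take $\lambda\le\gamma/(3C_1)$, $s_n=\lfloor\lambda n/k^{1/2}\rfloor$ and $\tau=\lambda/(3k^{1/2})$.

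*The contamination.* Let $\bar\Theta$ be a least absolute deviation fit of model 1 to the first $n_0$ clean observations. It can be chosen to interpolate $k$ observations with linearly independent rows (Koenker and Bassett, 1978, Theorem 3.1). Put $q_i=y_i-x_i^T\bar\Theta$.

There are at most $n^k$ possible interpolated sets. For a fixed set, given its responses, the other residuals are independent with densities below $1/2$. Hence exactly $k$ of the $q_i$ vanish almost surely. The binomial upper tail bound and a union bound also give

$$
\mathrm P\big(\#\{i\le n_0:|q_i|\le v\}>k+2nv\big)\le n^k\exp(-nv/3). \tag{S.7}
$$

This tends to zero for $v=\tau$ and for each fixed $v>0$.

Optimality of $\bar\Theta$ gives numbers $\bar g_i\in[-1,1]$ with $\sum_{i\le n_0}\bar g_iz_i=0$ and $\bar g_i=\operatorname{sign}(q_i)$ when $q_i\ne0$. Round the remaining $k$ numbers independently to signs with the same means. Hoeffding's inequality shows that some outcome $(g_i)$ satisfies

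$$
\Big\|\sum_{i\le n_0}g_iz_i\Big\|_\infty\le\{2k\log(4k)\}^{1/2}\le J'k^{1/2}.
$$

The coordinates of this sum are odd. We can therefore give signs to the auxiliary rows so that $\sum_{i\le n}g_ix_i=0$. Set

$$
y_i^\circ=x_i^T\bar\Theta+g_ia_i,\qquad a_i=\max(|q_i|,\tau).
$$

By (S.7), with high probability at most $n_1+k+2n\tau\le s_n$ responses change. If more than $s_n$ would change, we leave the sample unaltered.

*Loss of optimality.* By Lemma S5, $\bar\Theta$ minimizes $F_1$. The numbers $d_i=x_i^T(\widehat\Theta^{[-i]}_{(1)}-\bar\Theta)$ satisfy $d_i=-g_i|d_i|$ for all $i$, and $|d_i|\ge\delta_1:=\lambda/(3D)$ for $i\le n_0$.

Lemmas S2 and S3 show that $\|\bar\Theta-\iota_1\|=o_p(1)$, that $\max_i|d_i|\le1$ with high probability, and that the leave-one-out predictions of model 2 tend to zero uniformly. Since $\sum_i|x_i^T\iota_1-1|=o(n)$, we also have $\sum_i|x_i^T\bar\Theta-1|=o_p(n)$ and $\sum_ig_i=o(n)$. Thus, uniformly in $v\in[0,1]$,

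$$
\mathrm{RCV}_n(1-v,v)=G(v)+o_p(n),\qquad G(v)=\sum_i\big|a_i+(1-v)|d_i|+vg_i\big| .
$$

For fixed $v$, (S.6) and (S.7) give

$$
G(v)-G(0)\le-v\sum_i|d_i|+v\sum_ig_i+2v\,\#\{i:|q_i|\le v\}\le-n(v\delta_1-4v^2)+o_p(n).
$$

At $v=\delta_1/8$, the right side is $-n\delta_1^2/16+o_p(n)$. Since $G$ is $2n$-Lipschitz, $\widehat w_2\ge\delta_1^2/33$ with high probability. By (S.4), $n^{-1}\mathrm{FPE}_n(1-v,v)=\mathrm E|\varepsilon_1+v|+o_p(1)$ uniformly. This limit is strictly increasing in $v\ge0$, which proves (ii). □

### S5. Proof of Proposition 2

Let $\mu_i=0$, let $\varepsilon_i=\pm1/4$ with equal probability, and put $n_1=\lfloor\lambda n\rfloor$. Each model has one covariate, equal to a sign pattern on the first $n_1$ observations and to zero elsewhere. In the first example, use all $2^{n_1}$ patterns and no contamination. In the second, use the all-ones pattern and an alternating pattern, and set the first $n_1$ responses to $1/4$. Assumptions 1–3 hold with $\Theta^*_{(m)}=0$, $c_0=\lambda/2$, $C_0=\gamma=1$ and $r=1/2$.

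All least squares coefficients lie in $[-1/4,1/4]$, so all residuals lie strictly inside the region where $\rho(t)=t^2/2$. The Huber fits are therefore the least squares fits. Deleting one observation changes them by $O(1/n)$, and

$$
\mathrm{FPE}_n(w)=n/32+\|\widehat\mu(w)\|^2/2 .
$$

In both examples, one model has zero leave-one-out residuals on the first $n_1$ observations. The same must then hold for $\widehat w$, so $|\widehat\mu_i(\widehat w)|=1/4+O(1/n)$ for $i\le n_1$. Another model has coefficient $O(1/n)$. Hence $\mathcal R_n\to1+\lambda$. □

### S6. Proof of Theorem 3

The number $s_n$ is only an upper bound and need not be an integer. Enlarge it so that $N=nb^2$; the assumptions remain valid.

The derivative $\psi_b(t)=\mathrm E\psi(t+bU)$ is $1/b$-Lipschitz. So for $\rho_b$ we have $\kappa\le1/b$ and $\Delta_n\le2b+\bar k^{1/2}s_n'/n$. If $b\le r/2$, averaging over $U$ shows that Assumption 3(b) holds for $\psi_b$ with radius $r/2$. Moreover,

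$$
|\mathrm E(\psi_b-\psi)(\varepsilon^*_{i(m)})|\le\mathrm P(|\varepsilon^*_{i(m)}|\le b)\le2C_0b .
$$

By Assumption 2(a), the gradient of $Q_m$ at $\Theta^*_{(m)}$ thus changes by at most $2C_0^{3/2}nb=2C_0^{3/2}(nN)^{1/2}$. Hence Theorem 1 applies to $\rho_b$ with the same vectors $\Theta^*_{(m)}$ and a larger $C_0$.

Since $0\le\rho_b(t)-|t|\le b/2$, the two versions of $L_n$ differ uniformly by at most $nb/2$. Apply Lemma S2 once more, now to the absolute loss, at a further cost of $1/n$ in probability. The smoothed and unsmoothed coefficients are then both within $C(b+\bar k^{1/2}s_n'/n)$ of $\Theta^*_{(m)}$. By (S.4), the two oracle values differ by at most $C(nb+\bar k^{1/2}s_n')$. Combining this with (3.1) for $\rho_b$ proves the theorem. □
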